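\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\cdb}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cone}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The closed convex hull of all bivariate associative copulas contains every symmetric copula whose density has a small Lipschitz constant, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Trutschnig and \'Ubeda-Flores recently proved that the closed convex hull $\K$ of the bivariate associative copulas is a $Z$-set, hence topologically negligible, among the Schur concave copulas with the uniform metric. Their proof leaves $\K$ by adding singular mass. We ask whether $\K$ remains negligible when only perturbations with a regular density are admitted, and show that the answer changes exactly at Lipschitz continuity. On the one hand, $\K$ contains every symmetric copula whose density has Lipschitz constant at most $\frac1{72}$, as well as every copula with a Schur concave density. On the other hand, for every concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, the members of $\K$ form a $Z$-set among the Schur concave copulas with $\omega$-continuous density, in the corresponding norm. The main tool is a gluing theorem for ordinal sums. As an application we show that, for the uniform metric, $\K$ is a $Z$-set in every closed convex family of copulas which contains it and is defined by conditions on a bounded number of points. In particular, no such conditions characterize $\K$.
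\end{abstract}

\maketitle

\section{Introduction}

Let $\K$ denote the closed convex hull of the family $\cdb^{assoc}$ of bivariate associative copulas with respect to the uniform metric $d_\infty$. By \cite{KMP}, $\K$ consists precisely of the uniform limits of finite mixtures of Archimedean copulas. It is contained in the family $\cdb^{sc}$ of Schur concave copulas (see \cite{DuSe03}), and Durante asked whether the two families coincide \cite[Problem 2.5]{MeSa}.

The results on $\K$ known to us describe what it does not contain. Khaled and Kohn \cite{KK} pointed out that symmetry limits approximation by Archimedean mixtures. \v{S}eliga \cite{Sel} answered Durante's question by finding Schur concave shuffles of the minimum copula $M$ outside $\K$. Trutschnig and \'Ubeda-Flores \cite{TU} showed that members of $\K$ put no mass on increasing curves away from the diagonal. They deduced that $\alpha B+(1-\alpha)M\in\cdb^{sc}\setminus\K$ whenever $0<\alpha\le\frac12$ and $B$ is a symmetric copula charging such a curve, and that $\K$ is a $Z$-set in $(\cdb^{sc},d_\infty)$. For $Z$-set results on other families of copulas see \cite{DFST}.

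The obstruction in \cite{TU} is a regularity property of the mass distribution. This suggests the following question: \emph{is $\K$ negligible only because irregular perturbations are allowed, and if so, how much regularity makes it large?} Since an Archimedean copula depends on a single convex function of one variable, one might expect $\K$ to stay negligible however smooth the perturbations are. We show that this is not the case, and we locate the threshold:
\begin{itemize}
\item Every symmetric copula whose density has Lipschitz constant at most $\frac1{72}$ belongs to $\K$ (Theorem~\ref{thm:main}). Thus, in the Lipschitz norm of the densities, symmetry is the only obstruction near the independence copula $\Pi$.
\item For every concave modulus of continuity weaker than the Lipschitz one, the $Z$-set property holds in the corresponding norm (Theorem~\ref{thm:dich}).
\end{itemize}
The method has three further consequences. Every copula with a Schur concave \emph{density} lies in $\K$ (Corollary~\ref{cor:density}). For $0<\alpha\le1$, the copula $\alpha B+(1-\alpha)M$ lies in $\K$ if and only if $B$ does (Corollary~\ref{cor:cancel}). Finally, the $Z$-set theorem of \cite{TU} extends from $\cdb^{sc}$, which is defined by two-point inequalities, to every closed convex family containing $\K$ and defined by $k$-point conditions, for any fixed $k$ (Theorem~\ref{thm:local}). So no strengthening of Schur concavity by such conditions can give Durante's question a positive answer.

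Section~\ref{sec:not} fixes notation and lists the facts we use. Section~\ref{sec:main} proves the gluing theorem and the sufficient conditions for membership in $\K$. Section~\ref{sec:osc} derives a necessary condition and treats $k$-point conditions. Section~\ref{sec:topo} shows that the Lipschitz threshold is exact, and Section~\ref{sec:concl} summarizes the results.

\section{Notation and Preliminaries}\label{sec:not}

We write $\cdb$ for the family of bivariate copulas, $\mu_C$ for the doubly stochastic measure of $C\in\cdb$, and $W$ for the lower Fr\'echet--Hoeffding bound; see \cite{DuSe} for background. Lebesgue measure on the line is denoted by $\lambda$. Distances in the plane, and hence Lipschitz constants, are Euclidean. Set
\[
T:=\{(x,y):0<y<x<1\},\qquad \partial:=\partial_x-\partial_y .
\]
A function $g$ on $T$ is called \emph{outward non-increasing} if $g(x+t,y-t)\le g(x,y)$ whenever $t>0$ and both points lie in $T$. A function on the unit square is \emph{Schur concave} if it is symmetric and does not increase as one moves away from the diagonal along an antidiagonal $x+y=\mathrm{const}$. Statements about $\partial g$ mean that $g$ is locally absolutely continuous on every antidiagonal of $T$ and that the statement holds almost everywhere on it.

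An Archimedean copula has the form $A(x,y)=\psi(\varphi(x)+\varphi(y))$. Here the generator $\varphi:[0,1]\to[0,\infty]$ is continuous, convex and strictly decreasing with $\varphi(1)=0$, and $\psi$ is its inverse, extended by $0$ beyond $\varphi(0)$. The copula is strict if $\varphi(0)=\infty$. We use the following facts.
\begin{enumerate}[label=(A\arabic*)]
\item $\cdb^{assoc}$ is compact and is the closure of the strict Archimedean copulas \cite{KMP}. Consequently, $\K$ is the set of barycenters $\int A\,dP(A)$ of Borel probability measures $P$ on $\cdb^{assoc}$ \cite[Proposition 1.2]{Ph}.
\item Ordinal sums of associative copulas are associative. Each $A\in\cdb^{assoc}$ is an ordinal sum of Archimedean copulas over the components of $\{x:A(x,x)<x\}$ \cite{AFS,Ling}.
\item Archimedean copulas put no mass on the diagonal \cite[Lemma 5.2]{TU}.
\item If $A$ is Archimedean and $\psi''$ denotes the second derivative of $\psi$, viewed as a measure on $(0,\infty)$, then for bounded Borel functions $h$
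\[
\int h\,d\mu_A=\int_{(0,\infty)}\int_0^u h\big(\psi(s),\psi(u-s)\big)\,ds\,\psi''(du).
\]
This is the bivariate case of the representation in \cite{MN}. It follows from the identity $\psi(r)=\int(u-r)^+\,\psi''(du)$.
\end{enumerate}

For $A\in\cdb$ and $0\le a<b\le1$, let $A^{a,b}$ be the ordinal sum with the single summand $A$ on $[a,b]$. It equals $a+(b-a)A(\frac{x-a}{b-a},\frac{y-a}{b-a})$ on $[a,b]^2$ and $M$ elsewhere. For $a\ge b$ we put $A^{a,b}:=M$. A \emph{block} is a triple $(a,b,A)$ with $0\le a<b\le 1$ and $A$ Archimedean, and $m_A^{a,b}$ denotes the restriction of $\mu_{A^{a,b}}$ to $T$. For instance, $m_W^{a,b}$ is the measure $dx$ on the antidiagonal segment joining the diagonal to the point $(b,a)$.

Let $\cone$ be the convex cone of all finite measures on $T$ of the form
\begin{equation}\label{eq:cone}
\int m_A^{a,b}\,d\nu(a,b,A),
\end{equation}
where $\nu$ is a non-negative $\sigma$-finite Borel measure on the set of blocks. The blocks may overlap arbitrarily, and $\nu$ is not normalized. For a function $g$ we write $g\in\cone$ if the measure on $T$ with density $g$ belongs to $\cone$.

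Finally, a closed subset $Z$ of a metric space $(S,d)$ is a \emph{$Z$-set} if every continuous $\varepsilon:S\to(0,1)$ admits a continuous $f:S\to S\setminus Z$ with $d(f(x),x)<\varepsilon(x)$ for all $x$. If $S$ is compact, constant $\varepsilon$ suffice. Every $Z$-set is nowhere dense.

\section{Main results}\label{sec:main}

We start from a familiar representation of independence.

\begin{exa}\label{ex:pi}
If $X$ is uniform on $[0,1]$, then the copula of $(X,\,t-X \bmod 1)$ is the ordinal sum of two copies of $W$ on $[0,t]$ and $[t,1]$. The average of these copulas over $t\in[0,1]$ is $\Pi$.
\end{exa}

In this example the blocks come already arranged in ordinal sums. The following gluing theorem says that such an arrangement never has to be supplied, because the uniform margins guarantee that there is room for it.

\begin{thm}\label{thm:glue}
A symmetric copula $C$ belongs to $\K$ if and only if $\mu_C|_T\in\cone$.
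\end{thm}

\begin{proof}
Let $C=\int A\,dP(A)$ as in (A1). By (A2), $\mu_A|_T$ is the sum of the measures of the blocks of $A$. Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Let $\beta_n(A)$ be the block of $A$ whose open interval contains $q_n$ but none of $q_1,\dots,q_{n-1}$, if there is one. Each $\beta_n$ is a Borel map on a Borel set, and the sum $\nu$ of the images of $P$ under these maps represents $\mu_C|_T$ in the form \eqref{eq:cone}.

Conversely, suppose that $\mu_C|_T$ is given by \eqref{eq:cone}.

(Step 1) By symmetry, the sum of the two marginals of $\mu_C|_T$ is at most $\lambda$. By symmetry and (A3), the sum of the two marginals of $m_A^{a,b}$ equals $\lambda|_{(a,b)}$. Hence
\begin{equation}\label{eq:cover}
\nu\{(a,b,A):a<x<b\}\le1\quad\text{for almost every }x,
\end{equation}
and in particular $\int(b-a)\,d\nu\le1$. Every copula $B$ satisfies $(M-B)(x,y)=\mu_B((x,1)\times(0,y))$ for $x\ge y$, and this rectangle lies in $T$. Therefore
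\[
C=M-\int(M-A^{a,b})\,d\nu .
\]

(Step 2) Put $a_n:=\lceil na\rceil/n$, $b_n:=\lfloor nb\rfloor/n$ and $C_n:=M-\int(M-A^{a_n,b_n})\,d\nu$. Since $0\le M-A^{a_n,b_n}\le b-a$, dominated convergence gives $C_n\to C$ pointwise. As $\K$ is compact, it suffices to prove $C_n\in\K$.

Grouping the blocks according to $I=(a_n,b_n)$, we obtain
\begin{equation}\label{eq:Cn}
C_n=M-\sum_I w_I\,(M-B_I^{I}).
\end{equation}
Here $I$ runs through finitely many non-empty open intervals with endpoints in $\frac1n\mathbb Z$, the number $w_I>0$ is the $\nu$-measure of the group, and $B_I\in\K$ is the average of its copulas. Rounding only shrinks intervals, so \eqref{eq:cover} gives $\sum_{I\supseteq J}w_I\le1$ for every cell $J=(\frac{i-1}n,\frac in)$.

(Step 3) Fix $N\in\mathbb N$ and list each interval $I$ exactly $\lfloor Nw_I\rfloor$ times, in order of left endpoints. Each cell is covered at most $N$ times. We distribute the list among $N$ classes of pairwise disjoint intervals by the classical greedy coloring of interval graphs (see \cite{Gol}). All earlier intervals meeting a given interval contain its first cell. They therefore occupy at most $N-1$ classes, and a class is always available.

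For each class, $M-\sum_{I\text{ in the class}}(M-B_I^I)$ is a finite ordinal sum of members of $\K$. It lies in $\K$ by (A2), because an ordinal sum is affine and continuous in each summand. The average of these $N$ copulas is the right-hand side of \eqref{eq:Cn} with $w_I$ replaced by $\lfloor Nw_I\rfloor/N$. Letting $N\to\infty$ yields $C_n\in\K$.
\end{proof}

\begin{cor}\label{cor:cancel}
For $B\in\cdb$ and $\alpha\in(0,1]$ we have $\alpha B+(1-\alpha)M\in\K$ if and only if $B\in\K$.
\end{cor}

\begin{proof}
One of the two copulas is symmetric if and only if the other is, and their measures on $T$ differ by the factor $\alpha$.
\end{proof}

For symmetric $B$ and $0<\alpha\le\frac12$, the copula $\alpha B+(1-\alpha)M$ is Schur concave \cite[Lemma 4.3]{TU}. The construction in \cite[Corollary 4.4]{TU} thus produces an element of $\cdb^{sc}\setminus\K$ from every symmetric $B\notin\K$, for example from every symmetric $B$ which is not Schur concave.

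We now look for densities in $\cone$.

\begin{lem}\label{lem:mono}
Every integrable, outward non-increasing Borel function $g:T\to[0,\infty)$ belongs to $\cone$.
\end{lem}

\begin{proof}
For $s\in(0,2)$ and $t>0$, the set $\{(x,y)\in T:x+y=s,\ g(x,y)>t\}$ is either empty or a segment from the diagonal to a point $(b(s,t),a(s,t))$. Its length is a Borel function of $(s,t)$. Since $g=\int_0^\infty\one_{\{g>t\}}\,dt$ and $dx\,dy=dx\,ds$, the measure with density $g$ equals $\iint m_W^{a(s,t),b(s,t)}\,ds\,dt$, the integral being taken over the non-empty segments.
\end{proof}

Together with Theorem~\ref{thm:glue}, this gives a first sufficient condition.

\begin{cor}\label{cor:density}
Every absolutely continuous copula with a Schur concave density belongs to $\K$.
\end{cor}

The constant density of $\Pi$ is only just outward non-increasing, so Lemma~\ref{lem:mono} alone does not give a neighborhood of $\Pi$. We need a bounded element $v$ of $\cone$ which \emph{increases} outward at a uniform rate, even at the diagonal and in the corners. Subtracting a small multiple of $v$ from a nearly constant density then makes Lemma~\ref{lem:mono} applicable. We build $v$ in two lemmas, the first of which uses generators with a single kink.

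\begin{lem}\label{lem:kink}
Let $F:\mathbb R^2\to[0,\infty)$ be a bounded Borel function vanishing outside $T$. Set
\[
\tilde F(x,y):=F(x-2y,y)\,\one_{\{x<1\}},\qquad h_F(q):=\int_{1-2q}^\infty F(p,q)\,dp .
\]
Then $\cone$ contains the function
\begin{equation}\label{eq:vF}
v_F(x,y):=\int_0^\infty F\big(x-t,y+\tfrac t2\big)\,dt+\int_0^\infty(F+\tilde F)(x+t,y-t)\,dt+h_F(x+y-1).
\end{equation}
\end{lem}

\begin{proof}
Let $(p,q)\in T$. The ray from $(p,q)$ in direction $(1,-\frac12)$ leaves the unit square at $(b,a)$, where $b=\min\{1,p+2q\}$ and $a=q-\frac{b-p}2$. Note that $a<q<p<b$. Let $\sigma_{p,q}$ be the measure $dx$ on the segment from $(p,q)$ to $(b,a)$.

Consider the block $(a,b,A)$ whose generator, transported to $[a,b]$, is
\[
\varphi(x)=b-x+(q-x)^+ .
\]
Its inverse, extended by the constant $a$, has slopes $-1$, $-\frac12$ and $0$. The second derivative therefore consists of two atoms of mass $\frac12$, located at $b-q$ and at $\varphi(a)=2b-p-q$.

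Within $T$, the curve $\varphi(x)+\varphi(y)=b-q$ is the antidiagonal segment ending at $(b,q)$. The curve $\varphi(x)+\varphi(y)=2b-p-q$ consists of the antidiagonal segment ending at $(p,q)$ and the segment from $(p,q)$ to $(b,a)$. On both curves $x>q$, so $|\varphi'(x)|=1$. Thus (A4) gives
\[
2\,m_A^{a,b}=\sigma_{p,q}+m_W^{q,p}+m_W^{q,b}.
\]
Integrate this identity against $F(p,q)\,dp\,dq$. The left-hand side yields an element of $\cone$. The first two terms on the right yield the densities $\int_0^\infty F(x-t,y+\frac t2)\,dt$ and $\int_0^\infty F(x+t,y-t)\,dt$. In the third term, the region $p+2q<1$ yields $\int_0^\infty\tilde F(x+t,y-t)\,dt$ after the substitution $b=p+2q$. The remaining region, on which $b=1$, yields $h_F(x+y-1)$.
\end{proof}

Applying $\partial$ to the second summand of \eqref{eq:vF} gives $-F-\tilde F$, and applying it to the third gives $0$.

\begin{lem}\label{lem:v}
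There exists a function $v\in\cone$ with $0\le v\le50$ and $\partial v\ge1$ on $T$.
\end{lem}

\begin{proof}
(Step 1) Let $v_1:=v_F$ for $F=\one_T$. The first summand of \eqref{eq:vF} is $\frac23(x-y)$. Moreover, $\tilde F$ is the indicator of $T\cap\{x>3y\}$, and $h_F(q)=\min\{2q,1-q\}\le\frac23$ for $q\in(0,1)$, while $h_F(q)=0$ otherwise. Hence
\begin{equation}\label{eq:v1}
v_1\le\tfrac23(x-y)+2\min\{1-x,y\}+\tfrac23\le\tfrac53,
\qquad
\partial v_1=\tfrac13-\one_{\{x>3y\}} .
\end{equation}

(Step 2) To compensate for the loss on $\{x>3y\}$, let $E$ be the strict Archimedean copula with
\[
\varphi(x)=\begin{cases}\frac23-\frac13\log(3x),&x\le\frac13,\\[2pt] 1-x,&x\ge\frac13,\end{cases}
\qquad
\psi(u)=\begin{cases}1-u,&u\le\frac23,\\[2pt] \frac13e^{2-3u},&u\ge\frac23.\end{cases}
\]
By (A4), $E$ has the density $\varphi'(x)\varphi'(y)\psi''(\varphi(x)+\varphi(y))$, which equals
\[
\gamma(x,y)=3\exp\big(\max\{3x,1\}+\max\{3y,1\}-4\big)\,\one_{\{x+y<4/3\}} .
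\]
The indicator is constant on antidiagonals, so on $T$ we have
\[
\partial\gamma=9e^{3x-3}\,\one_{\{y<1/3<x\}}\ge0 .
\]
The measure $m_E^{0,1}+\int_0^1 b\,m_E^{0,b}\,db$ lies in $\cone$ and has the density
\[
v_2(x,y):=\gamma(x,y)+\int_x^1\gamma\big(\tfrac xb,\tfrac yb\big)\,db .
\]
On $T$ we have $\gamma\le3$, and $\gamma\le1$ if $x\le\frac13$. Hence $v_2\le5$. Differentiating along an antidiagonal and using $\gamma(1,\frac yx)=3\cdot\one_{\{x>3y\}}$, we get
\[
\partial v_2(x,y)=\partial\gamma(x,y)-3\cdot\one_{\{x>3y\}}+\int_x^1(\partial\gamma)\big(\tfrac xb,\tfrac yb\big)\,\frac{db}b .
\]
This is non-negative for $x<3y$. For $x>3y$ we have $\frac yb<\frac13$ for all $b\ge x$, and the substitution $\rho=\frac xb$ gives
\[
\partial v_2(x,y)=9e^{3x-3}\one_{\{x>1/3\}}-3+\int_{\max\{x,1/3\}}^1 9e^{3\rho-3}\,\frac{d\rho}\rho
\ \ge\ -3+\int_{1/3}^1 9e^{3\rho-3}\,\frac{d\rho}\rho .
\]
The inequality holds because $\int_{1/3}^x9e^{3\rho-3}\frac{d\rho}\rho\le27\int_{1/3}^xe^{3\rho-3}d\rho\le9e^{3x-3}$ for $x>\frac13$. Now
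\[
\int_{1/3}^19e^{3\rho-3}\,d\rho=3(1-e^{-2}),\qquad\int_{1/3}^19\rho\,e^{3\rho-3}\,d\rho=2 .
\]
By the Cauchy--Schwarz inequality, $\int_{1/3}^1 9e^{3\rho-3}\frac{d\rho}\rho\ge\frac92(1-e^{-2})^2>\frac{10}3$. Altogether $\partial v_2\ge\frac13\one_{\{x>3y\}}$. In view of \eqref{eq:v1}, the function $v:=3v_1+9v_2$ has the required properties.
\end{proof}

\begin{thm}\label{thm:main}
Let $C$ be a symmetric, absolutely continuous copula with density $c$. Suppose that, for some $L\ge0$,
\[
c(x,y)\ge50L\qquad\text{and}\qquad c(x+t,y-t)\le c(x,y)+Lt
\]
whenever $t\ge0$ and the points involved lie in $T$. Then $C\in\K$.

In particular, $\K$ contains every symmetric copula whose density has Lipschitz constant at most $\frac1{72}$.
\end{thm}

\begin{proof}
With $v$ as in Lemma~\ref{lem:v}, the function $c-Lv$ is non-negative and outward non-increasing. By Lemma~\ref{lem:mono}, $c=(c-Lv)+Lv\in\cone$, so Theorem~\ref{thm:glue} gives $C\in\K$.

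If $c$ has Lipschitz constant at most $\frac1{72}$, take $L=\frac{\sqrt2}{72}$. From $\int_0^1c(x,y')\,dy'=1$ we obtain $c(x,y)\ge1-\frac1{72}\int_0^1|y-y'|\,dy'\ge\frac{143}{144}>50L$.
\end{proof}

Consequently, if $B$ is any symmetric copula with a Lipschitz density, then $\alpha B+(1-\alpha)\Pi\in\K$ for all sufficiently small $\alpha>0$. By Corollary~\ref{cor:cancel}, diluting a copula with $M$ instead of $\Pi$ never moves it into $\K$.

\section{Oscillations and local conditions}\label{sec:osc}

We next bound how strongly a member of $\K$ can oscillate along antidiagonals. Let $R:=[\frac12,1]\times[0,\frac12]$, and for $N\ge1$ set
\[
\ell_N(C):=\int_R\cos\big(N(x-y)\big)\,d\mu_C(x,y).
\]
For a $C^2$ function $U$ we define $\ell_N(U)$ in the same way, using the signed density $\partial_x\partial_yU$. The following estimate rests on the same monotonicity of $\varphi'$ as the staircase bound in \cite[Lemma 3.3]{TU}, combined with an integration by parts as in van der Corput's lemma.

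\begin{lem}\label{lem:osc}
Every $C\in\K$ satisfies $|\ell_N(C)|\le\frac4N$ for all $N\ge1$.
\end{lem}

\begin{proof}
No copula charges the boundary of $R$, so the affine functional $\ell_N$ is continuous on $(\cdb,d_\infty)$. By (A1), it suffices to treat strict Archimedean copulas. Every strict generator is a pointwise limit of strict generators which are smooth with negative derivative on $(0,1]$, and the corresponding copulas converge. So we may assume that $\varphi$ is of this kind.

Put $G:=-\psi'$, $s_0:=\varphi(\frac12)$ and $G_0:=G(s_0)$. The function $G$ is positive, non-increasing and tends to $0$. By (A4),
\[
\ell_N(C)=\int_{s_0}^\infty\psi''(u)\int_0^{\min\{s_0,\,u-s_0\}}\cos\big(N(\psi(s)-\psi(u-s))\big)\,ds\,du .
\]
Fix $u$ and let $w(s):=1/(G(s)+G(u-s))$. The inner integrand equals
\[
-\frac{w(s)}N\,\frac d{ds}\sin\big(N(\psi(s)-\psi(u-s))\big).
\]
On the range of integration we have $G(s)\ge G_0\ge G(u-s)$. Hence $0<w\le1/G_0$ and
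\[
\int|w'(s)|\,ds\le\int\frac{|G'(s)|}{G(s)^2}\,ds+\int\frac{|G'(u-s)|}{G_0^2}\,ds\le\frac2{G_0}.
\]
Integration by parts bounds the absolute value of the inner integral by $\frac4{NG_0}$. Since $\int_{s_0}^\infty\psi''(u)\,du=G_0$, the assertion follows.
\end{proof}

\begin{exa}\label{ex:U}
Let $Q\subset R$ be the closed disc of radius $\frac1{20}$ about $z_0:=(\frac34,\frac13)$. Fix a smooth function $\chi$ supported in $Q$ with integral $2$. For $N\ge1$ define the symmetric function $U_N$ by
\[
U_N(x,y):=N^{-2}\chi(x,y)\cos\big(N(x-y)\big)\qquad(x\ge y).
\]
Its derivatives of order $j\le3$ are $O(N^{j-2})$, and on $R$
\[
\partial_x\partial_yU_N=(\chi+N^{-2}\partial_x\partial_y\chi)\cos\big(N(x-y)\big)+N^{-1}(\partial\chi)\sin\big(N(x-y)\big).
\]
The product formulas for sine and cosine, followed by one integration by parts, give the first two of the following estimates; the third is a direct computation:
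\begin{equation}\label{eq:orth}
\ell_N(U_N)=1+O(N^{-1}),\qquad\ell_N(U_{N'})=O(|N-N'|^{-1})\quad(N\ne N'),\qquad\ell_N(\Pi)=O(N^{-2}).
\end{equation}

Suppose that $U$ is symmetric, supported in $Q$ and its mirror image, and sufficiently small in the $C^2$ norm. Then $\Pi+U$ is a Schur concave copula. Indeed, its density is positive, and $\partial\Pi=y-x$ is negative on $T$ and bounded away from $0$ on $Q$. In particular, for fixed $\Lambda>0$ and large $N$,
\[
C_{\Lambda,N}:=\Pi+\tfrac\Lambda N\,U_N
\]
is a Schur concave copula with a smooth positive density. If $\Lambda>4$, then Lemma~\ref{lem:osc} and \eqref{eq:orth} show that $C_{\Lambda,N}\notin\K$ for large $N$.
\end{exa}

For large $N$, these copulas cannot be told apart from members of $\K$ by looking near a given number of points. The proof uses a logarithmic cut-off function in Lemma~\ref{lem:kink}.

\begin{lem}\label{lem:interp}
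Let $k\in\mathbb N$ and $\Lambda>0$. For all sufficiently large $N$ the following holds: for any $k$ points of $[0,1]^2$, some element of $\K$ coincides with $C_{\Lambda,N}$ on a neighborhood of these points.
\end{lem}

\begin{proof}
(Step 1) By symmetry we may assume that the points satisfy $x\ge y$. Choose $z_1,\dots,z_k\in Q$ so as to include all of the given points that lie in $Q$. Fix a smooth $\zeta_0:\mathbb R^2\to[0,1]$ which is supported in the unit disc and equals $1$ near the origin. Put
\[
\zeta(z):=1-\prod_{i=1}^k\big(1-\zeta_0(N(z-z_i))\big),\qquad
\tilde C:=\Pi+\tfrac\Lambda N\,\zeta\,U_N\quad\text{on }\{x\ge y\},
\]
and extend $\tilde C$ symmetrically. Then $\tilde C=C_{\Lambda,N}$ near each $z_i$, and both functions equal $\Pi$ near the given points outside $Q$.

The derivatives of order $j\le3$ of $\tilde C-\Pi$ are $O(N^{j-3})$, with constants independent of $N$ and of the points. Hence, for large $N$, $\tilde C$ is a copula whose density $\tilde c$ satisfies
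\begin{equation}\label{eq:ctilde}
\tilde c\ge\tfrac35,\qquad\partial\tilde c(z)\le\Gamma\,\one_{\{\min_i|z-z_i|\le1/N\}}\qquad(z\in T),
\end{equation}
where $\Gamma>0$ depends only on $k$ and $\Lambda$. It remains to prove $\tilde c\in\cone$.

(Step 2) Since $1/r$ is not integrable at $0$, there are $r_1>0$ and a smooth non-increasing function $f:[0,\infty)\to[0,\infty)$ with
\[
f=1000\,k\,\Gamma\ \text{ on }[0,r_1],\qquad f=0\ \text{ on }[\tfrac1{20},\infty),\qquad|f'(r)|\le\tfrac1r .
\]
Both depend only on $k$ and $\Lambda$. Put $F_i(z):=f(|z-z_i|)$. The support of $F_i$ lies within distance $\frac1{10}$ of $z_0$, hence in $T\cap\{x+2y>1\}$. So $\tilde F_i=0$ in Lemma~\ref{lem:kink}. The integral of $F_i$ over any line, with respect to arc length, is at most $2\int_0^{1/20}\log\frac1{20r}\,dr=\frac1{10}$. Thus $v_{F_i}\le1$.

Write $(1,-1)=\frac65\mathbf d+\mathbf n$ with $\mathbf d=(1,-\frac12)$ and $\mathbf n=-\frac15(1,2)$. These vectors are orthogonal, and $|\mathbf n|/|\mathbf d|=\frac25$. The first summand $J(z):=\int_0^\infty F_i(z-t\mathbf d)\,dt$ of \eqref{eq:vF} satisfies $\mathbf d\cdot\nabla J=F_i$. If the line $z+\mathbb R\mathbf d$ has distance $h>0$ from $z_i$, then
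\[
|\mathbf n\cdot\nabla J(z)|\le\frac25\int_{\mathbb R}\frac h{h^2+\tau^2}\,d\tau=\frac{2\pi}5<2 .
\]
If $h=0$, the left-hand side vanishes. Consequently $\partial v_{F_i}=\partial J-F_i\ge\frac15F_i-2$.

(Step 3) With $v$ from Lemma~\ref{lem:v}, the function
\[
g:=\frac1{200}\Big(2v+\frac1k\sum_{i=1}^kv_{F_i}\Big)\in\cone
\]
satisfies $g\le\frac{101}{200}$ and $\partial g\ge\frac1{1000k}\sum_iF_i$. If $N\ge1/r_1$, then \eqref{eq:ctilde} shows that $\tilde c-g$ is non-negative and outward non-increasing. Lemma~\ref{lem:mono} gives $\tilde c\in\cone$, and Theorem~\ref{thm:glue} gives $\tilde C\in\K$.
\end{proof}

\begin{defi}
A family $\mathcal F\subseteq\cdb$ is \emph{$k$-local} if it contains every copula $C$ with the following property: for any $k$ points of $[0,1]^2$, some member of $\mathcal F$ coincides with $C$ on a neighborhood of these points.
\end{defi}

Any collection of conditions, linear or not, each of which involves only values or derivatives at no more than $k$ points, defines a $k$-local family. In particular, $\cdb^{sc}$ is $2$-local. The case $\mathcal F=\cdb^{sc}$ of the next theorem is due to Trutschnig and \'Ubeda-Flores \cite[Lemma 3.8]{TU}.

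\begin{thm}\label{thm:local}
Let $k\in\mathbb N$, and let $\mathcal F\subseteq\cdb$ be closed, convex and $k$-local with $\cdb^{assoc}\subseteq\mathcal F$. Then $\K$ is a $Z$-set in $(\mathcal F,d_\infty)$. In particular, $\K$ is not $k$-local for any $k$.
\end{thm}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and put $\eta:=\varepsilon/2$. Cover the compact set $\mathcal F$ by open balls of radius $\eta$ with centers $B_1,\dots,B_m\in\mathcal F$. A subordinate partition of unity gives a continuous map $r$ from $\mathcal F$ into the convex hull of $B_1,\dots,B_m$ with $d_\infty(r(C),C)<\eta$ for all $C$.

Choose $\Lambda$ with $\eta\,(\frac\Lambda{m+1}-1)>4$. For $N\ge1$ set $N_j:=2^jN$, $j=0,\dots,m$, and
\[
\Psi(C):=\big(N_j\,\ell_{N_j}(C)\big)_{j=0}^m\in\mathbb R^{m+1}.
\]
By \eqref{eq:orth}, for large $N$ we have $\|\Psi(C_{\Lambda,N_j})-\Lambda\mathbf e_j\|_\infty\le1$ for all $j$, where $\mathbf e_j$ is the $j$-th unit vector. Since $\K\subseteq\mathcal F$ and $\mathcal F$ is $k$-local, Lemma~\ref{lem:interp} shows that all $C_{\Lambda,N_j}$ lie in $\mathcal F$ for large $N$. Fix such an $N$.

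Choose $\xi\in\mathbb R^{m+1}$ with $\|\xi\|_1=1$ which is orthogonal to $\Psi(B_1),\dots,\Psi(B_m)$, and choose $j$ with $|\xi_j|\ge\frac1{m+1}$. The map
\[
f(C):=(1-\eta)\,r(C)+\eta\,C_{\Lambda,N_j}
\]
sends $\mathcal F$ continuously into itself, and $d_\infty(f(C),C)<\varepsilon$. Moreover,
\[
|\xi\cdot\Psi(f(C))|=\eta\,|\xi\cdot\Psi(C_{\Lambda,N_j})|\ge\eta\Big(\frac\Lambda{m+1}-1\Big)>4 .
\]
By Lemma~\ref{lem:osc}, $|\xi\cdot\Psi|\le4$ on $\K$, so $f$ avoids $\K$. The last assertion follows because a non-empty space is not a $Z$-set in itself.
\end{proof}

\section{Further topological results}\label{sec:topo}

We now show that Lipschitz continuity in Theorem~\ref{thm:main} cannot be relaxed to any weaker modulus. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. Then $\omega(t)/t$ is non-increasing, so it either stays bounded or tends to $\infty$ as $t\to0$. For functions on $[0,1]^2$ put
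\[
\|c\|_\omega:=\|c\|_\infty+\sup_{z\ne z'}\frac{|c(z)-c(z')|}{\omega(|z-z'|)} .
\]
Let $\cdb^{sc}_\omega$ be the convex set of absolutely continuous Schur concave copulas whose density has finite norm. Let $d_\omega(C,C')$ be the norm of the difference of the densities. Since $d_\infty\le d_\omega$, the set $\K\cap\cdb^{sc}_\omega$ is closed in $(\cdb^{sc}_\omega,d_\omega)$.

\begin{lem}\label{lem:family}
Suppose that $\omega(t)/t\to\infty$ as $t\to0$. Then there are copulas $D_{\mathbf b}\in\cdb^{sc}_\omega$, indexed by $\mathbf b\in[0,1]^{\mathbb N}$, and seminorms $p_1,p_2,\dots$, applied to copulas through their densities, such that:
\begin{enumerate}[label=(\roman*)]
\item $\mathbf b\mapsto D_{\mathbf b}$ is Lipschitz continuous from the supremum norm to $d_\omega$;
\item $\sup_jp_j$ is bounded by a constant multiple of $\|\cdot\|_\omega$;
\item $p_j(D_{\mathbf b})=b_j$ for all $j$ and $\mathbf b$, and every $p_j$ vanishes on $\K\cap\cdb^{sc}_\omega$.
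\end{enumerate}
\end{lem}

\begin{proof}
Choose $1\le N_1<N_2<\cdots$ such that the numbers $\omega_n:=\omega(1/N_n)$ satisfy
\[
\omega_{n+1}\le\tfrac12\,\omega_n,\qquad N_{n+1}\omega_{n+1}\ge2N_n\omega_n .
\]
Then $N_{n+1}\ge4N_n$. Split $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and define
\[
D_{\mathbf b}:=\Pi+\delta\sum_{j}b_j\sum_{n\in I_j}\omega_nU_{N_n},
\qquad
p_j(C):=\limsup_{n\in I_j,\ n\to\infty}\frac{|\ell_{N_n}(C)|}{\delta\,\omega_n}.
\]
The series converges in $C^2$. By Example~\ref{ex:U}, we can fix $\delta>0$ so small that all $D_{\mathbf b}$ are Schur concave copulas.

(i) The increment of $\partial_x\partial_yU_N$ over a distance $t$ is $O(\min\{1,Nt\})$. It therefore suffices to note that
\[
\sum_n\omega_n\min\{1,N_nt\}\le4\,\omega(t).
\]
Indeed, the terms with $N_nt\ge1$ are at most $\omega(t)$ and decrease by a factor of at least $2$ at each step. The terms with $N_nt<1$ are at most $\omega(t)$ by concavity and increase by a factor of at least $2$ at each step.

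(ii) Shifting $x$ by $\pi/N$ reverses the sign of $\cos(N(x-y))$. Comparing $c\,\one_R$ with its shift gives, for every function $c$ of finite norm,
\[
\Big|\int_R\cos\big(N(x-y)\big)\,c(x,y)\,dx\,dy\Big|\le\tfrac12\big(\omega(\tfrac\pi N)+\tfrac\pi N\big)\|c\|_\omega .
\]
By concavity, the right-hand side is at most a constant multiple of $\omega(\frac1N)\|c\|_\omega$.

(iii) Since $\sum_n\omega_n<\infty$ and $|N_n-N_{n'}|\ge\frac34N_n$ for $n'\ne n$, the estimates \eqref{eq:orth} give
\[
\ell_{N_n}(D_{\mathbf b})=\delta\,b_j\,\omega_n+O(1/N_n)\qquad(n\in I_j).
\]
As $N_n\omega_n\to\infty$, we obtain $p_j(D_{\mathbf b})=b_j$. For the same reason, Lemma~\ref{lem:osc} implies that $p_j$ vanishes on $\K\cap\cdb^{sc}_\omega$.
\end{proof}

Unlike the positive singular mass used in \cite{TU}, an oscillation can be cancelled by the copula to which it is added. We therefore let the perturbation depend on that copula, adapting the classical fixed-point-free map $(a_1,a_2,\dots)\mapsto(1,a_1,a_2,\dots)$ on the unit ball of the sequence space $c_0$ (see \cite{GK}).

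\begin{thm}\label{thm:dich}
Let $\omega$ be a modulus.
\begin{enumerate}[label=(\roman*)]
\item If $\omega(t)/t$ is bounded, then $\K\cap\cdb^{sc}_\omega$ is a neighborhood of $\Pi$ in $(\cdb^{sc}_\omega,d_\omega)$.
\item Otherwise, $\K\cap\cdb^{sc}_\omega$ is a $Z$-set in $(\cdb^{sc}_\omega,d_\omega)$, and in particular nowhere dense.
\end{enumerate}
\end{thm}

\begin{proof}
(i) If $\omega(t)\le L_0t$ for all $t$ and $d_\omega(C,\Pi)\le\frac1{72L_0}$, then Theorem~\ref{thm:main} applies to $C$.

(ii) Let $\varepsilon:\cdb^{sc}_\omega\to(0,1)$ be continuous. With the notation of Lemma~\ref{lem:family}, the number $\Gamma:=\sup_{\mathbf b}d_\omega(D_{\mathbf b},\Pi)$ is finite. For $C\in\cdb^{sc}_\omega$ set
\[
\eta:=\frac{\varepsilon(C)}{1+\Gamma+d_\omega(C,\Pi)},\qquad a_j:=\frac{1-\eta}\eta\,p_j(C),
\]
and define $\mathbf b\in[0,1]^{\mathbb N}$ by
\[
b_1:=1,\qquad b_{j+1}:=\min\Big\{1,\ \big(a_j-\limsup_{i\to\infty}a_i\big)^+\Big\}.
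\]
By Lemma~\ref{lem:family}(ii), the sequence $(a_j)$ is bounded and depends continuously on $C$ in the supremum norm. Hence so does $\mathbf b$, and by construction $b_j\to0$. Therefore
\[
f(C):=(1-\eta)\,C+\eta\,D_{\mathbf b}
\]
defines a continuous self-map of $\cdb^{sc}_\omega$ with $d_\omega(f(C),C)=\eta\,d_\omega(D_{\mathbf b},C)<\varepsilon(C)$.

Suppose that $f(C)\in\K$. Then $p_j(f(C))=0$ for every $j$. The triangle inequality gives $(1-\eta)p_j(C)=\eta\,p_j(D_{\mathbf b})$, that is, $a_j=b_j$. Thus $\limsup_ia_i=0$, and the definition of $\mathbf b$ reduces to $b_1=1$ and $b_{j+1}=b_j$. This contradicts $b_j\to0$, so $f$ avoids $\K$.
\end{proof}

Assertion (ii) covers all H\"older classes with exponent less than $1$, and also moduli which behave like $t\log\frac1t$ or $t\log\log\frac1t$ near $0$.

\section{Conclusions}\label{sec:concl}

Whether $\K$ is negligible among the Schur concave copulas depends on the regularity of the admitted perturbations. In the scale of moduli of continuity for the density, the $Z$-set property found in \cite{TU} persists for every modulus weaker than the Lipschitz one and fails for the Lipschitz modulus itself (Theorem~\ref{thm:dich}). There, all symmetric copulas close to $\Pi$ are mixtures of associative copulas (Theorem~\ref{thm:main} and (A1)). For the uniform metric, by contrast, $\K$ is a $Z$-set in every closed convex $k$-local family containing it (Theorem~\ref{thm:local}).

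The sufficient conditions all rest on the fact that, for a symmetric copula, membership in $\K$ depends only on its off-diagonal mass up to a positive factor (Theorem~\ref{thm:glue}). We have not optimized the constant $\frac1{72}$. Its best possible value, and the existence of a corresponding smoothness threshold in dimensions three and higher, are not determined here.

\end{document}
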